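# A SHORT CONVERGENCE PROOF FOR THE D-GAP DESCENT METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** — We give a short, self-contained proof of the theorem of Konnov and Pinyagina on the strong convergence of a *D*-gap descent method for equilibrium problems with a nonsmooth convex term. We keep their strong monotonicity and Lipschitz assumptions. Of the strong convexity of the inner problems, on which their construction rests, we use only the consequence that minimizing sequences converge. Descent is obtained by moving the two inner minimizers towards each other, and convergence by a telescoping bound on the length of the trajectory. The proof needs no gradient of the *D*-gap function, no lower bound on the step sizes, no existence theorem and no inner product.

**2020 Mathematics Subject Classification:** 47J20; 49J40; 65K15; 90C33.

**Keywords:** equilibrium problems, *D*-gap functions, descent methods, Banach spaces, strong convergence.

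## 1. Introduction

Let $E$ be a real Banach space and let $U\subseteq E$ be nonempty, closed and convex. Let $f:E\to\mathbb R$ be convex and continuous. Let $h:E\times E\to\mathbb R$ be differentiable, convex in its second argument, and such that $h(u,u)=0$ on $U$. The *equilibrium problem* (EP) studied here asks for a point $u^*\in U$ with

$$h(u^*,v)+f(v)-f(u^*)\ge 0\quad\forall v\in U. \tag{1}$$

Peng [13] introduced the *D*-gap function to restate a variational inequality as an unconstrained minimization problem, and Yamashita, Taji and Fukushima [14] based a descent method on it. Konnov [8] admitted a nonsmooth convex term, and Konnov and Kum [9] treated Hilbert spaces. Konnov and Pinyagina [10] carried the method over to EP(1). Their main result [10, Theorem 6.2] is its strong convergence under the strong monotonicity and Lipschitz assumptions (B1)–(B4) recalled below. Later work in $\mathbb R^n$ includes a different *D*-gap algorithm for EPs by Bigi and Passacantando [4]. Li, Meng and Yang [11] analysed a related algorithm for variational inequalities by means of subdifferential formulas and the Kurdyka–Łojasiewicz inequality.

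Our first goal is to simplify the proof of the theorem of [10]. That proof computes the gradient of the *D*-gap function from a theorem on marginal functions and derives descent from the optimality conditions of the inner problems. It then shows that the gradient is Lipschitz continuous in order to bound the steps from below. It ends with an error bound around a solution whose existence is quoted from the literature. We use two observations instead.

* Move the current point by a small multiple of the difference of the two inner minimizers, and move these minimizers towards each other by the same amount. The regularization terms do not change, and the sum of the convex terms does not increase. This leads to the descent property.
* The length of each step is at most a constant times the decrease of the square root of the *D*-gap function. Hence the iterates converge, and only their limit has to be examined. Existence of a solution is a consequence.

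The second observation is Łojasiewicz's length argument, in the discrete form of [1, 2]. Its use for *D*-gap functions in [11] is the closest precedent, although subdifferential formulas and a lower bound on the steps are still needed there. The origins of the other ingredients are indicated where they occur.

Our second goal is to make the argument independent of an inner product. The theorem of [10] is stated for reflexive Banach spaces, but its proof identifies $E$ with $E^*$. Moreover, the algorithm is defined there using strong convexity of the inner problems (strong concavity, in the sign convention of [10]), which reflexivity alone does not guarantee. We retain only a weaker property, called (A0) below. Section 7 shows that it cannot simply be omitted.

The main result is Theorem 6.1. The differentiability and stationarity theorems of [10] are recovered in a few lines each as Theorems 4.1 and 5.1, the former for smooth norms. Neither is used in the convergence proof.

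## 2. Inner problems and gap functions

Fix $0<\alpha<\beta$. For $c\in\{\alpha,\beta\}$, put

$$q(x)=\tfrac12\|x\|^2,\qquad g_u(v)=h(u,v)+f(v),$$

$$F_c(u,v)=g_u(v)+c\,q(v-u),\qquad m_c(u)=\inf_{v\in U}F_c(u,v).$$

The regularized gap function of EP(1) is $\mu_c=f-m_c$. The following well-posedness assumption is in force in Sections 2–6.

**(A0)** *For $u\in E$ and $c\in\{\alpha,\beta\}$, every minimizing sequence of $F_c(u,\cdot)$ on $U$ converges strongly.*

In particular, $F_c(u,\cdot)$ has exactly one minimizer on $U$, which we denote by $v_c(u)$.

If $F_c(u,\cdot)$ is strongly convex, as it is taken to be in [10, Section 2] and as it always is in a Hilbert space, then (A0) holds. Indeed, the strong convexity inequality at midpoints shows that minimizing sequences are Cauchy.

**Proposition 2.1.** *If $u\in E$, $b=v_\beta(u)$ and $w\in U$, then*

$$g_u(b)-g_u(w)\le\langle\nabla_vh(u,b),b-w\rangle+f(b)-f(w)\le\beta\|b-u\|\,\|b-w\|. \tag{2}$$

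*Proof.* The first inequality is convexity of $h(u,\cdot)$. For the second, minimality of $b$, convexity of $f$ and the triangle inequality give, as $t\downarrow0$,

$$\begin{aligned}0&\le F_\beta(u,b+t(w-b))-F_\beta(u,b)\\&\le t\big[\langle\nabla_vh(u,b),w-b\rangle+f(w)-f(b)+\beta\|b-u\|\,\|w-b\|\big]+o(t).\qquad\square\end{aligned}$$

## 3. The D-gap function

Set $\delta=\beta-\alpha$. The *D*-gap function is

$$\psi=\mu_\alpha-\mu_\beta=m_\beta-m_\alpha .$$

We recall its standard properties [10, 14], with proof.

**Proposition 3.1.** *For every $u\in E$,*

$$\delta\,q(v_\beta(u)-u)\le\psi(u)\le\delta\,q(v_\alpha(u)-u). \tag{3}$$

*Thus $\psi\ge0$. Moreover, $\psi(u)=0$ if and only if $u$ solves EP(1).*

*Proof.* We have $F_\beta(u,v)-F_\alpha(u,v)=\delta q(v-u)$, so (3) follows by using each minimizer as a trial point in the other inner problem. If $\psi(u)=0$, then $u=v_\beta(u)\in U$, and (2) gives (1). Conversely, a solution $u$ minimizes both $g_u$ and $q(\cdot-u)$ on $U$, so $v_\alpha(u)=u$ and $\psi(u)=0$. $\square$

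The search direction will be built from the vectors

$$r(u)=v_\alpha(u)-v_\beta(u),\qquad s(u)=\beta(v_\beta(u)-u)-\alpha(v_\alpha(u)-u).$$

They satisfy

$$\delta(v_\alpha(u)-u)=s(u)+\beta r(u),\qquad \delta(v_\beta(u)-u)=s(u)+\alpha r(u). \tag{4}$$

## 4. Continuity and an exchange inequality

We keep the labels of [10] for the remaining assumptions. Assumption (A1) of that paper will not be needed.

**(A2)** *$\nabla_uh$ is continuous on $E\times E$.*

**Lemma 4.1.** *Under (A2), the maps $v_\alpha$, $v_\beta$ and $\psi$ are continuous.*

*Proof.* Fix $u$ and $c$, and put $a=v_c(u)$. For every small $\varepsilon>0$, the map $\nabla_uh$ is bounded on the product of the closed $\varepsilon$-balls about $u$ and $a$. Hence $F_c(u',\cdot)\to F_c(u,\cdot)$ uniformly on the second ball as $u'\to u$.

By (A0), the difference $F_c(u,v)-F_c(u,a)$ has a positive lower bound over the points $v\in U$ with $\|v-a\|=\varepsilon$. For $u'$ near $u$, we therefore have $F_c(u',v)>F_c(u',a)$ at these points, and by convexity at all $v\in U$ with $\|v-a\|\ge\varepsilon$. Thus $\|v_c(u')-a\|<\varepsilon$. Continuity of $m_c(u)=F_c(u,v_c(u))$ and of $\psi$ follows. $\square$

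Write $q'(x;z)$ for the one-sided directional derivative of the convex function $q$, and put

$$G(u)=\nabla_uh(u,v_\beta(u))-\nabla_uh(u,v_\alpha(u)),$$

$$\psi^\circ(u;d)=\limsup_{u'\to u,\ d'\to d,\ t\downarrow0}\frac{\psi(u'+td')-\psi(u')}{t}.$$

Only the definition of $\psi^\circ$ will be used.

The next lemma is the key step. For $\sigma=0$, it is the classical comparison with fixed minimizers [6]; see also [11, Proposition 3.2]. The convergence proof uses $\sigma=1$, where the minimizers move towards each other. That both of these directions are feasible is well known [7, Section 10.3], and the convexity inequality (6) is familiar as the model for the exchange axiom in [12].

**Lemma 4.2.** *Let (A2) hold. If $u,d\in E$, $\sigma\in\{0,1\}$ and $z=d-\sigma r(u)$, then*

$$\psi^\circ(u;d)\le\langle G(u),d\rangle+\beta q'(v_\beta(u)-u;-z)+\alpha q'(v_\alpha(u)-u;z). \tag{5}$$

*Proof.* For $u',d'\in E$ and $t\in(0,1)$, put

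$$u''=u'+td',\qquad a=v_\alpha(u''),\qquad b=v_\beta(u'),\qquad w=\sigma t(a-b).$$

The points $b+w$ and $a-w$ belong to the segment $[a,b]\subseteq U$, and convexity gives

$$g_{u'}(b+w)+g_{u'}(a-w)\le g_{u'}(a)+g_{u'}(b). \tag{6}$$

Use them as trial points for $m_\beta(u'')$ and $m_\alpha(u')$, respectively. With $x=a-u''$, $y=b-u'$, $z'=d'-\sigma(a-b)$ and $\Delta=h(u'',\cdot)-h(u',\cdot)$, we obtain from (6)

$$\begin{aligned}\psi(u'')-\psi(u')&\le F_\beta(u'',b+w)-F_\beta(u',b)+F_\alpha(u',a-w)-F_\alpha(u'',a)\\&\le\Delta(b+w)-\Delta(a)+\beta\,[q(y-tz')-q(y)]+\alpha\,[q(x+tz')-q(x)].\end{aligned}$$

Divide by $t$ and let $u'\to u$, $d'\to d$, $t\downarrow0$. By Lemma 4.1, we have $a\to v_\alpha(u)$, $b\to v_\beta(u)$ and $z'\to z$. The mean value theorem and (A2) give

$$[\Delta(b+w)-\Delta(a)]/t\to\langle G(u),d\rangle .$$

By convexity, the two difference quotients of $q$ do not decrease when $t$ is replaced by a fixed $\varepsilon\ge t$. Make this replacement, pass to the limit by continuity of $q$, and then let $\varepsilon\downarrow0$. This proves (5). $\square$

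**Theorem 4.1.** *Let (A0) and (A2) hold, and let $q$ have a continuous derivative $J$ (in a Hilbert space, $J$ is the identity). Then $\psi$ is continuously differentiable, and*

$$\nabla\psi(u)=G(u)+\beta J(u-v_\beta(u))-\alpha J(u-v_\alpha(u)).$$

*Proof.* Denote the right-hand side by $\ell(u)$. Since $J$ is odd, (5) with $\sigma=0$ gives $\psi^\circ(u;\pm d)\le\pm\langle\ell(u),d\rangle$. The lower and upper limits of $[\psi(u+td)-\psi(u)]/t$ as $t\downarrow0$ lie between $-\psi^\circ(u;-d)$ and $\psi^\circ(u;d)$. Hence $\ell$ is the Gâteaux derivative of $\psi$. It is continuous by Lemma 4.1, so it is also the Fréchet derivative. $\square$

## 5. Descent and stationarity properties

From now on, no smoothness of the norm is assumed. Put

$$\nu=0\ \text{ if $E$ is a Hilbert space},\qquad \nu=4\alpha\beta/\delta\ \text{ otherwise}.$$

**(B1)** *There is $\kappa>0$ such that $\langle\nabla_uh(u,v)-\nabla_uh(u,w),v-w\rangle\ge\kappa\|v-w\|^2$ for all $u,v,w\in E$.*

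**Lemma 5.1.** *Let (A2) and (B1) hold. For $u\in E$, $\rho\ge0$, $r=r(u)$ and $s=s(u)$,*

$$\psi^\circ(u;r+\rho s)\le-\kappa\|r\|^2+\rho\big(\|G(u)\|+\nu\|r\|\big)\|s\|-\rho\|s\|^2. \tag{7}$$

*Proof.* Apply (5) with $\sigma=1$, so that $z=\rho s$. Since $\langle G(u),r\rangle\le-\kappa\|r\|^2$ by (B1), it suffices to show that

$$\beta q'(y;-s)+\alpha q'(x;s)\le-\|s\|^2+\nu\|r\|\,\|s\|, \tag{8}$$

where $x=v_\alpha(u)-u$ and $y=v_\beta(u)-u$. In a Hilbert space, the left-hand side equals $-\langle\beta y-\alpha x,s\rangle=-\|s\|^2$, and the proof is complete.

For a general norm, (4) gives

$$\delta q'(x;s)\le\|\delta x\|\,\|s\|\le\|s\|^2+\beta\|r\|\,\|s\|.$$

Let $N$ be the one-sided derivative of the norm at $p=\delta y=s+\alpha r$ in the direction $-s$. Then $|N|\le\|s\|$, and convexity gives $N\le\|p-s\|-\|p\|\le2\alpha\|r\|-\|s\|$. Since $\|p\|$ differs from $\|s\|$ by at most $\alpha\|r\|$,

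$$\delta q'(y;-s)=\|p\|N\le\|s\|N+\alpha\|r\|\,\|s\|\le-\|s\|^2+3\alpha\|r\|\,\|s\|.$$

Adding the last two displays with weights $\alpha/\delta$ and $\beta/\delta$ yields (8). $\square$

**Theorem 5.1.** *Let (A0), (A2) and (B1) hold. If $\psi^\circ(u;d)\ge0$ for all $d\in E$, in particular if $\nabla\psi(u)=0$, then $u$ solves EP(1).*

*Proof.* Taking $\rho=0$ in (7) gives $r(u)=0$, and hence $G(u)=0$. Taking $\rho=1$ then gives $s(u)=0$. By (3) and (4), $\psi(u)=0$. $\square$

## 6. The descent method

Put $H(u)=\nabla_vh(u,u)$. The remaining assumptions of [10] are as follows.

**(B2)** *There is $\tau>0$ such that $\langle H(u)-H(w),u-w\rangle\ge\tau\|u-w\|^2$ for all $u,w\in E$.*

**(B3)** *$\nabla_uh$ is Lipschitz continuous on bounded subsets of $E\times E$.*

**(B4)** *$\nabla_vh$ is Lipschitz continuous on $E\times E$, with constant $L'$.*

Note that (B3) implies (A2). Fix any $u^0\in E$, and let

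$$S_0=\{u\in E\mid\psi(u)\le\psi(u^0)\}.$$

The next lemma uses the usual strong monotonicity estimate (cf. [10, Lemma 6.1]), in a form which does not presuppose a solution.

**Lemma 6.1.** *Under (B2) and (B4), EP(1) has at most one solution, and the sets $S_0$, $v_\alpha(S_0)$ and $v_\beta(S_0)$ are bounded.*

*Proof.* Let $b=v_\beta(u)$ and $b'=v_\beta(u')$. By (2) and (B4),

$$\langle H(b),b-b'\rangle+f(b)-f(b')\le(\beta+L')\|b-u\|\,\|b-b'\|.$$

Add the inequality with $u$ and $u'$ interchanged, and use (B2):

$$\tau\|b-b'\|\le(\beta+L')\big(\|b-u\|+\|b'-u'\|\big).$$

For two solutions $u,u'$, we have $b=u$ and $b'=u'$, so they coincide.

Next take $u'=u^0$ and let $u$ range over $S_0$. By (3), $y=b-u$ is bounded, and hence so are $b$ and $u$. Finally, let $a=v_\alpha(u)$ and $x=a-u$. Minimality of $a$ and (2) give

$$\tfrac\alpha2\big(\|x\|^2-\|y\|^2\big)\le g_u(b)-g_u(a)\le\beta\|y\|\big(\|x\|+\|y\|\big).$$

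Thus $\|x\|\le(1+2\beta/\alpha)\|y\|$, and $a$ is bounded too. $\square$

By Lemma 6.1 and (B3), there is $L\ge0$ such that $\|G(u)\|\le L\|r(u)\|$ on $S_0$. For any such $L$, define

$$\rho^*=\frac{2\kappa}{\kappa^2+(\kappa+L+\nu)^2}. \tag{9}$$

Given $\rho>0$, write

$$d(u)=r(u)+\rho s(u),\qquad e(u)=\|r(u)\|+\rho\|s(u)\|.$$

In this notation, the method of [10] reads as follows.

**Algorithm.**

*Step 0:* Take $u^0\in E$, $\rho>0$, $\gamma>0$, $\theta\in(0,1)$ and $k=0$.

*Step 1:* Stop if $\psi(u^k)=0$.

*Step 2:* Let $\lambda_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ satisfying

$$\psi(u^k+t\,d(u^k))-\psi(u^k)\le-\gamma t\,e(u^k)^2. \tag{10}$$

*Step 3:* Put $u^{k+1}=u^k+\lambda_kd(u^k)$, increase $k$ by one, and return to Step 1.

**Theorem 6.1.** *Let (A0) and (B1)–(B4) hold. Then EP(1) has exactly one solution $u^*$. For any $u^0\in E$, $\theta\in(0,1)$, $\rho\in(0,\rho^*)$ and $\gamma\in(0,\kappa/2]$, the algorithm is well defined, and it either stops at $u^*$ or generates a sequence converging strongly to $u^*$.*

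*Proof.* By (3) and (4),

$$\sqrt{\psi(u)}\le C\,e(u)\quad\forall u\in E,\qquad C=\max\{\beta,1/\rho\}/\sqrt{2\delta}. \tag{11}$$

Let $u\in S_0$ and $\psi(u)>0$. By (11), the numbers $R=\|r(u)\|$ and $T=\rho\|s(u)\|$ are not both zero. By (7),

$$\psi^\circ(u;d(u))+\frac\kappa2e(u)^2\le-\frac\kappa2R^2+(\kappa+L+\nu)RT-\Big(\frac1\rho-\frac\kappa2\Big)T^2.$$

The condition $\rho<\rho^*$ says precisely that this quadratic form is negative definite. Therefore

$$\psi^\circ(u;d(u))<-\gamma\,e(u)^2\qquad\text{whenever } u\in S_0,\ \psi(u)>0. \tag{12}$$

It follows that every line search terminates and that the iterates stay in $S_0$. If the algorithm stops, it does so at a solution, by Proposition 3.1.

Suppose that it does not stop, and write $\psi_k=\psi(u^k)$ and $e_k=e(u^k)>0$. By (10) and (11),

$$\gamma\lambda_ke_k^2\le\psi_k-\psi_{k+1}\le2Ce_k\big(\sqrt{\psi_k}-\sqrt{\psi_{k+1}}\big).$$

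Dividing by $\gamma e_k$ and summing, we get

$$\sum_k\|u^{k+1}-u^k\|\le\sum_k\lambda_ke_k\le\frac{2C}{\gamma}\sqrt{\psi_0}. \tag{13}$$

Hence $u^k$ converges strongly to a point $\bar u$. By Lemma 4.1, $\bar u\in S_0$, $d(u^k)\to d(\bar u)$ and $e_k\to e(\bar u)$.

If $\psi(\bar u)>0$, then $e(\bar u)>0$, and (13) forces $\lambda_k\to0$. We now use the standard rejected-step argument for the Armijo rule [3]. For large $k$, the step $t=\lambda_k/\theta$ violates (10). Dividing by this step and passing to the limit gives $\psi^\circ(\bar u;d(\bar u))\ge-\gamma e(\bar u)^2$, contrary to (12). Thus $\psi(\bar u)=0$, and $\bar u$ solves EP(1).

In either case a solution exists, and it is unique by Lemma 6.1. $\square$

**Remark 6.1.** Theorem 6.2 of [10] requires $\rho$ to lie below a positive threshold, whose existence is asserted in Lemma 6.2 there. The inner product computation in that lemma produces the value $\min\{1/\kappa,\kappa/(\kappa+L)^2\}$. In a Hilbert space this does not exceed (9), so that whole range is covered. For other norms, our threshold also depends on $\alpha$ and $\beta$. The endpoint $\gamma=\kappa/2$, which is included in the statement in [10] but excluded in its proof, is covered as well.

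## 7. An example on the role of the norm

If (A0) is omitted and $v_c(u)$ is allowed to be any minimizer, the convergence theorem can fail even in the plane. Let $E=U=\mathbb R^2$ with the $\ell_1$ norm, and take

$$f=0,\qquad h(u,v)=u\cdot(v-u).$$

Then $\nabla_uh(u,v)=v-2u$ and $\nabla_vh(u,v)=u$, so (B1)–(B4) hold with $\kappa=\tau=1/2$. Direct minimization gives

$$m_c(u)=-\frac{\|u\|_\infty^2}{2c},\qquad\psi(u)=\frac{\delta}{2\alpha\beta}\|u\|_\infty^2.$$

At $u^0=(1,1)$, the function $\psi$ is positive and not differentiable, and $v_c(u^0)=(1-1/c,\,1)$ is a minimizer of $F_c(u^0,\cdot)$. For this choice, $s(u^0)=0$ and $d(u^0)=(-\delta/(\alpha\beta),\,0)$. Every trial point has second coordinate $1$, so no step decreases $\psi$. The line search therefore fails for all $\rho,\gamma>0$.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., **16** (2005), pp. 531–547.

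[2] H. Attouch, J. Bolte, and B.F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., **137** (2013), pp. 91–129.

[3] D.P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, 1999.

[4] G. Bigi and M. Passacantando, *D-gap functions and descent techniques for solving equilibrium problems*, J. Global Optim., **62** (2015), pp. 183–203.

[5] A.L. Dontchev and T. Zolezzi, *Well-Posed Optimization Problems*, Lecture Notes in Mathematics 1543, Springer, Berlin, 1993. (Background for (A0), which is well-posedness in the sense of Tykhonov, and for the stability argument in Lemma 4.1.)

[6] J.M. Danskin, *The theory of max-min, with applications*, SIAM J. Appl. Math., **14** (1966), pp. 641–664.

[7] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

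[8] I.V. Konnov, *On a class of D-gap functions for mixed variational inequalities*, Russ. Math. (Iz. VUZ), **43** (1999), No. 12, pp. 60–64.

[9] I.V. Konnov and S. Kum, *Descent methods for mixed variational inequalities in a Hilbert space*, Nonlinear Anal., **47** (2001), pp. 561–572.

[10] I.V. Konnov and O.V. Pinyagina, *D-gap functions for a class of equilibrium problems in Banach spaces*, Comput. Methods Appl. Math., **3** (2003), pp. 274–286.

[11] M.H. Li, K.W. Meng, and X.Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, arXiv:2212.02759, 2022.

[12] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[13] J.-M. Peng, *Equivalence of variational inequality problems to unconstrained minimization*, Math. Program., **78** (1997), pp. 347–355.

[14] N. Yamashita, K. Taji, and M. Fukushima, *Unconstrained optimization reformulations of variational inequality problems*, J. Optim. Theory Appl., **92** (1997), pp. 439–456.
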